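# An Integral Test for Monotone Ammunition Rationing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A defender holding $u$ units of ammunition meets enemies one at a time. A shot of size $x$ destroys an enemy with probability $a(x)$, the first miss is fatal, and the aim is to maximize the expected number of kills. For $a(x)=1-e^{-x}$, Weber conjectured that the optimal first shot increases with $u$, and Shepp, Simons and Yao refuted this by computer algebra. We ask whether the conjecture is true for other weapons. Let $a$ be concave and twice continuously differentiable on $[0,\infty)$, increasing strictly from 0 to 1, with a tail that satisfies a regularity condition of von Mises type. We prove that some law of the same kind, equal to $a$ outside a bounded interval, has a monotone optimal policy if and only if
$$\int^\infty \frac{dx}{x^2(1-a(x))}<\infty .$$
In particular, monotonicity fails for every such law with finite mean. Smoothness matters: if $a''$ may have a single jump, monotonicity can hold even with an exponential tail.

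Short title: Monotone Rationing

Key Words: Optimal allocation, fighter problem, regular variation

## 1. Introduction and summary.

By a *kill law* we mean a concave, continuously differentiable function $a:[0,\infty)\to[0,1)$ with $a(0)=0$, $a'>0$ and $a(\infty)=1$. It is *smooth* if it is twice continuously differentiable on $[0,\infty)$. We write $q=1-a$ for the probability of a miss. A defender who plans to fire $x_j$ units at the $j$-th enemy, and who dies at his first miss, destroys on average
$$R(\mathbf x)=\sum_{n=1}^\infty\prod_{j=1}^n a(x_j) \tag{1}$$
enemies. Let $R^*(u)$ be the maximum of $R$ over $D(u)=\{\mathbf x: x_j\ge0,\ \sum x_j\le u\}$. A maximizer is an *optimal point* for $u$. Choosing one for each $u>0$ and taking its first component gives a version of the *rationing function* $K(u)$. We say that $a$ has *Weber's property* if some version of $K$ is nondecreasing.

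Monotonicity questions of this kind go back to the bomber problem of Klinger and Brown (1968); see Weber (2013) for a survey. Weber (1985) conjectured that the exponential law $a(x)=1-e^{-x}$ has the property just defined. Shepp, Simons and Yao (1991) showed by an exact machine calculation that $K$ decreases when a seventh shot enters the optimal plan. They also deduced from floating-point calculations that $K$ has a downward jump.

General kill laws have since been studied with a finite time horizon. Bartroff, Goldstein, Rinott and Samuel-Cahn (2010) proved that the amount *held back* increases with the stock when $a$ is strictly log-concave. They also proved that the amount *fired* increases with the stock when $a$ is concave and a miss does no harm. When a miss is fatal, Bartroff and Samuel-Cahn (2011) gave a counterexample with discrete ammunition and geometric miss probabilities.

These results do not say whether Weber's conjecture fails through a numerical accident of the exponential law. As far as we know, it has not been asked which kill laws allow it to hold. We answer this for the tail of the law.

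Let $\sigma=q/a'$ be the reciprocal hazard rate. We say that $a$ has a *regular tail* if it is three times continuously differentiable for large $x$ and
$$\sigma'(x)\to\theta\in[0,\infty),\qquad \sigma(x)\sigma''(x)\to0\qquad(x\to\infty). \tag{2}$$
The first condition is that of von Mises in extreme value theory. Exponential, gamma, Weibull and lognormal tails are regular with $\theta=0$. The tails $x^{-\alpha}(\log x)^b$, $\alpha>0$, are regular with $\theta=1/\alpha$. Put
$$I(a)=\int_1^\infty\frac{dx}{x^2q(x)}. \tag{3}$$

**Theorem.** *Let $a$ be a smooth kill law with a regular tail.*

(i) *If $I(a)=\infty$, then $a$ does not have Weber's property. Every version of $K$ jumps downward at arbitrarily large values of $u$.*

(ii) *If $I(a)<\infty$, then there is a smooth kill law, equal to $a$ for all large $x$, whose rationing function is unique, continuous and strictly increasing.*

The following points put the theorem in context.

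(a) Part (i) applies whenever $\int_0^\infty q<\infty$, that is, whenever the ammunition needed for a kill has finite mean. For the exponential law it refutes Weber's conjecture, and produces jumps, without any computation. The tail $(\log x)^b/x$ is compatible with smoothness and Weber's property exactly when $b>1$.

(b) The obstruction arises as follows. The candidates for optimality form a one-parameter family, which turns a corner whenever a new last shot appears. A conserved Wronskian carries the corner to all earlier shots. Its effect is amplified by a series that diverges exactly when $I(a)$ does, and the family is then forced to fold back on itself.

(c) The Pareto law $q(x)=(1+x)^{-\alpha}$ has Weber's property for $\alpha\le1/6$. It lacks it for all $\alpha$ above some $\alpha_0<1$. Thus the modification in (ii) cannot be dispensed with.

(d) Part (i) is false if $a''$ may have one jump. For every $\alpha>0$ there is such a law, given in closed form, with a regular tail of order $x^{-\alpha}$ and with $K(u)=\min\{u,(1+u)^{1/(1+\alpha)}\}$. There is also one with Weber's property and $q(x)\sim Ce^{-x}$.

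Section 2 proves the theorem, and Section 3 proves (c) and (d). Lemmas 1 and 2 adapt to general laws the Lagrange recursion, the ordered parameter space and the criterion for jumps of Shepp, Simons and Yao. The use of a Wronskian is classical Sturm theory, and the averaging over a family of solutions in Proposition 1 is in the spirit of Hopf (1948). Lemma 6 is a discrete analogue of the criterion of Bargmann (1952).

## 2. Results for general kill laws.

The set $D(u)$ is compact in the product topology, and on it the $n$-th term of (1) is at most $a(u)^n$. Hence optimal points exist, and $R^*(u)=\max_{\mathbf x\in D(1)}R(u\mathbf x)$ is continuous. Moreover,
$$R^*(u)=\max_{0\le x\le u}a(x)\{1+R^*(u-x)\}, \tag{4}$$
and the maximizers in (4) are the possible values of $K(u)$.

We measure a shot $x$ by $g=\Gamma(x):=a(x)/a'(x)$. By concavity, $\Gamma$ is an increasing homeomorphism of $[0,\infty)$. Let $X$ be its inverse, and put
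$$A(g)=a(X(g)),\qquad r=1/a'(0).$$
The function $g/A(g)=1/a'(X(g))$ is nondecreasing, and we give it its limiting value $r$ at $g=0$. If $a$ is smooth, then $\Gamma'\ge1$, the functions $A$ and $g/A(g)$ are $C^1$ on $[0,\infty)$, and
$$X(g)=\int_0^g\frac{tA'(t)}{A(t)}\,dt. \tag{5}$$

This can be reversed. Suppose that $g/A(g)$ is positive, continuous, nondecreasing and piecewise $C^1$ on $[0,\infty)$. Suppose also that the one-sided derivatives of $A$ are positive, that $A(\infty)=1$, and that (5) tends to infinity. Then $a(X(g))=A(g)$ defines a kill law with $a'(X(g))=A(g)/g$. It is $C^2$ wherever $g/A(g)$ is $C^1$.

For $0\le s\le r$ define $g_k=g_k(s)$ by
$$g_0=0,\qquad g_1=s,\qquad d_{k+1}=d_k/a_k\quad(k\ge1), \tag{6}$$
where $d_k=g_k-g_{k-1}$ and $a_k=A(g_k)$. At $s=0$ we take $d_2=r$. We also write $q_k=1-a_k$. The $g_k$ are continuous in $s$, and they are $C^1$ on $[0,r]$ if $a$ is smooth. We have $d_k\ge r$ for $k\ge2$, so $g_k\ge(k-1)r$. Since $(g_1(0),g_2(0))=(0,r)=(g_0(r),g_1(r))$,
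$$g_{k+1}(0)=g_k(r),\qquad k\ge0. \tag{7}$$

**Lemma 1.** *Every optimal point for $u>0$ has the form*
$$(X(g_n(s)),\dots,X(g_1(s)),0,0,\dots),\qquad n\ge1,\quad 0<s\le r, \tag{8}$$
*and then $R^*(u)=g_n/d_{n+1}$.*

*Proof.* Ammunition that is unused, or is assigned after a zero component, would be better spent on the first shot. So the positive components form an initial segment with sum $u$. The partial derivatives of $R$ in these components have a common value $\lambda>0$. Since $\partial R/\partial x_j\le a'(0)a(u)^{j-1}/(1-a(u))\to0$, there are only finitely many positive components.

Call them $f_n,\dots,f_1$ in order of firing. Put $g_k=\Gamma(f_k)$ and $\pi_k=a(f_n)\cdots a(f_k)$. The equation $\partial R/\partial f_k=\lambda$ reads $\pi_1+\dots+\pi_k=\lambda g_k$. Thus $\pi_k=\lambda d_k$, which gives (6). It also gives $d_{n+1}:=d_n/a_n=1/\lambda$ and $R=\lambda g_n$. Finally, the derivative of $R$ in the first zero component is $\pi_1a'(0)$. It cannot exceed $\lambda$, so $g_1\le r$. □

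Let $U(n,s)=\sum_{k\le n}X(g_k(s))$ be the ammunition used by (8). We identify $(n,s)$ with $\tau=(n-1)r+s\in(0,\infty)$. By (7), the point (8), its payoff and $U$ are continuous in $\tau$. Also, $U$ is positive, and it tends to $0$ and $\infty$ with $\tau$.

**Lemma 2.**

(i) *If every $g_k$, $k\ge1$, is strictly increasing on $(0,r]$, then $K$ is unique, continuous and strictly increasing.*

(ii) *Every discontinuity of a version of $K$ is a downward jump.*

(iii) *If a version of $K$ is continuous on $(u_0,\infty)$, then $U(n,\cdot)$ is increasing for all large $n$. If $u_0=0$, this holds for all $n$.*

*Proof.* (i) Both $U$ and the first component of (8) are continuous and strictly increasing in $\tau$. Now apply Lemma 1.

(ii) Let $w$ and $w'$ be optimal amounts to hold back from stocks $u<u'$, and suppose that $w>w'$. Comparing the two choices in (4), at $u$ and at $u'$, and multiplying the inequalities gives
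$$a(u-w)\,a(u'-w')\ge a(u-w')\,a(u'-w).$$
This contradicts the strict concavity of $\log a$. So $w\le w'$, and in particular $u-K(u)$ is nondecreasing.

(iii) Let $u>u_0$. Applying the last comparison to stocks on both sides of $u$ shows that every optimal point for $u$ begins with $K(u)$. Hence $g_n=\Gamma(K(u))$ and $d_{n+1}=g_n/R^*(u)$ are determined. Running (6) backward until it reaches zero determines $n$ and $s$. So there is exactly one optimal parameter $\tau(u)$.

If $u_j\to u$, the $\tau(u_j)$ stay in a compact set, and each of their limit points is optimal for $u$ because $R^*$ is continuous. Thus $\tau(\cdot)$ is continuous. Since $U(\tau(u))=u$, it is one-to-one and tends to infinity. It is therefore an increasing map onto a half-line, on which $U$ is its inverse. If $u_0=0$, the half-line is $(0,\infty)$. □

The size of the increments $d_k$ is governed by
$$Q(g)=\int_0^g(1-A(t))\,dt,\qquad \Phi=r+Q.$$

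**Lemma 3.** *For $0\le s\le r$ and $k\ge1$ we have $d_k\ge Q(g_k)$. For $k\ge2$,*
$$\tfrac12\Phi(g_k)\le d_k\le d_{k+1}\le\Phi(g_k)/A(r), \tag{9}$$
$$A(r)^2\int_{g_k}^\infty\Phi^{-2}\;\le\;\sum_{j>k}\frac1{d_j}\;\le\;4\int_{g_k}^\infty\Phi^{-2}. \tag{10}$$

*Proof.* Since $1-A$ decreases, $d_{k+1}-d_k=q_kd_{k+1}\ge Q(g_{k+1})-Q(g_k)$. As $d_1\ge Q(g_1)$, the first claim follows. Together with $d_k\ge r$, it gives the lower bound in (9). For $k\ge2$,
$$d_{k+1}-d_k=q_kd_k/a_k\le\{Q(g_k)-Q(g_{k-1})\}/A(r).$$
Summing and using $d_2\le r/A(r)$ gives the upper bound. Finally, for $j\ge3$, (9) shows that $A(r)d_j\le\Phi\le2d_j$ on $[g_{j-1},g_j]$. This interval has length $d_j$, and (10) follows. □

For a regular tail we put $\gamma=1/(1+\theta)\in(0,1]$.

**Lemma 4.** *Let $a$ be smooth with a regular tail. As $g\to\infty$,*
$$\frac{gA'}{1-A}\to\gamma,\qquad\frac{gA''}{A'}\to-1-\gamma,\qquad\frac{g(1-A)}{Q}\to1-\gamma,\qquad\frac XQ\to\gamma. \tag{11}$$
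*The integrals $I(a)$ and $\int^\infty Q^{-2}dg$ converge or diverge together. If they diverge, then $\gamma\ge\frac12$. If they converge, then $\gamma\le\frac12$.*

*Proof.* We have $\Gamma=a\sigma/q$. Differentiation gives, at $g=\Gamma(x)$,
$$\Gamma'=\frac{1+a\sigma'}q,\qquad A'=\frac{q^2}{\sigma(1+a\sigma')},\qquad\frac{gA'}{1-A}=\frac a{1+a\sigma'}, \tag{12}$$
$$\frac{gA''}{A'}=-\frac a{1+a\sigma'}\Big(2+\sigma'+\frac{q\sigma'+a\sigma\sigma''}{1+a\sigma'}\Big).$$
These yield the first two limits. Next, $g(1-A)=a\sigma$, and integration by parts gives $Q=a\sigma+\int_0^xa$. Since $\sigma/x\to\theta$, the other two limits follow.

Consequently $\Gamma'(x)/Q(\Gamma(x))^2\sim\gamma/(x^2q(x))$, which compares the two integrals. Lastly, $-xq'/q=x/\sigma\to1/\theta\in(0,\infty]$. So $I(a)$ is finite if $\theta>1$ and infinite if $\theta<1$. □

Let $a$ be smooth, and let a prime on $g_k$ denote $d/ds$. Differentiating $a_kd_{k+1}=d_k$ gives
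$$a_k(g'_{k+1}-g'_k)+A'(g_k)\,d_{k+1}\,g'_k=g'_k-g'_{k-1}. \tag{13}$$
For $k\ge2$ set
$$z_k=g'_k/d_k,\qquad J_k=a_kg'_{k+1}-g'_k,\qquad\beta_k=a_k-a_{k-1}-A'(g_k)\,d_{k+1}.$$
Then (6) and (13) give
$$z_{k+1}=z_k+J_k/d_k\quad(k\ge2),\qquad J_k=J_{k-1}+\beta_kd_kz_k\quad(k\ge3). \tag{14}$$

**Lemma 5.** *Let $a$ be smooth with a regular tail and $\gamma\ge\frac12$. There is an $N\ge3$ such that $\beta_k>0$ for all $k\ge N$ and all $s\in[0,r]$.*

*Proof.* Uniformly in $s$, we have $g_k\to\infty$, and $d_k/g_k\to0$ by (9). Taylor's formula at $g_k$ and the second limit in (11) give
$$\beta_k=d_kA'(g_k)\Big\{\Big(\frac{1+\gamma}2+o(1)\Big)\frac{d_k}{g_k}-\frac{q_k}{a_k}\Big\}.$$
Since $d_k\ge Q(g_k)$, the third limit gives $q_k/a_k\le(1-\gamma+o(1))\,d_k/g_k$. It remains to note that $(1+\gamma)/2>1-\gamma$. □

We can now prove part (i) of the theorem.

**Proposition 1.** *Let $a$ be smooth with a regular tail and $I(a)=\infty$. For some $s\in(0,r)$, $\partial U(n,s)/\partial s\to-\infty$ as $n\to\infty$. Hence every version of $K$ has downward jumps at arbitrarily large $u$.*

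*Proof.* By Lemmas 3 and 4, $\sum_{k\ge2}1/d_k=\infty$ for every $s\in[0,r]$. Take $N$ from Lemma 5. Say that $s$ *escapes upward* if $z_{m+1}>\max(z_m,0)$ for some $m\ge N$. Say that it *escapes downward* if $z_{m+1}<\min(z_m,0)$ for some $m\ge N$. Each condition defines a relatively open subset of $[0,r]$.

In the first case $J_m>0$ and $z_{m+1}>0$. Induction in (14) gives $J_k\ge J_m$ for all $k\ge m$, so $z_k\to\infty$. In the second case $z_k\to-\infty$ in the same way. If $s$ does not escape, then $z_{m+1}$ lies between $0$ and $z_m$ for each $m\ge N$, so $(z_k)_{k\ge N}$ is monotone and bounded.

*One of the endpoints escapes.* Evaluate $g_k$, $a_k$ and $d_k$ at $s=r$. By (13) and (7), both $\xi_k=g'_k(r)$ and $\tilde\xi_k=g'_{k+1}(0)$ solve
$$\frac{\xi_{k+1}-\xi_k}{d_{k+1}}-\frac{\xi_k-\xi_{k-1}}{d_k}=-\frac{A'(g_k)}{a_k}\,\xi_k,\qquad k\ge1.$$
For $k=1$ this uses the equality of the two one-sided derivatives of $A$ at $r$. The Wronskian $(\xi_{k+1}\tilde\xi_k-\xi_k\tilde\xi_{k+1})/d_{k+1}$ is therefore independent of $k\ge0$. It equals $1/r$, because $\xi_0=0$ and $\xi_1=\tilde\xi_0=1$. With $z_k=z_k(r)$ and $\tilde z_k=z_{k+1}(0)$, this says that
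$$\tilde z_k(z_{k+1}-z_k)-z_k(\tilde z_{k+1}-\tilde z_k)=\frac1{r\,d_k}. \tag{15}$$
If neither endpoint escaped, the left side would be absolutely summable. The right side is not.

*Some point escapes downward.* Suppose that none does. Then $z_k\ge\min(z_N,0)$ for all $k\ge N$ and all $s$, so the $z_k$ are uniformly bounded below. One endpoint escapes upward, so $z_k\to\infty$ on an interval. By (9) and Fatou's lemma,
$$\int_0^r\frac{d_k}{\Phi(g_k)}\,z_k\,ds\to\infty.$$
But (7) and (9) show that this integral equals
$$\int_{g_k(0)}^{g_{k+1}(0)}\frac{dg}{\Phi(g)}\le\frac{d_{k+1}(0)}{\Phi(g_k(0))}\le\frac1{A(r)},$$
a contradiction.

By openness, some $s\in(0,r)$ escapes downward. At this point,
$$\frac{\partial U(n,s)}{\partial s}=X'(s)+\sum_{k=2}^nX'(g_k)\,d_k\,z_k .$$
By (5) and (11), the positive weights satisfy $X'(g_k)d_k\sim\gamma q_kd_k\sim\gamma(d_{k+1}-d_k)$. Their sum is infinite, since $d_k\ge Q(g_k)\to\infty$. As $z_k\to-\infty$, the first assertion follows. The second follows from Lemma 2(ii) and (iii). □

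For the converse we need a condition that keeps $z_k$ positive.

**Lemma 6.** *Let $z_{k+1}=z_k+J_k/d_k$ for $k\ge2$, with $d_k>0$ and $z_2>0$. Suppose that $\mu_k\ge0$, that $J_2\ge-\mu_2z_2$, and that $J_k\ge J_{k-1}-\mu_kz_k$ whenever $k\ge3$ and $z_k>0$. Put $S_k=\sum_{j\ge k}1/d_j$. If $\sum_{k\ge2}\mu_kS_k<1$, then every $z_k$ is positive.*

*Proof.* Suppose that $z_2,\dots,z_{n-1}$ are positive, and let $z_m$ be the largest of them. Either $m=2$ or $J_{m-1}\ge0$. In both cases $J_j\ge-z_m(\mu_m+\dots+\mu_j)$ for $m\le j<n$. Hence
$$z_n=z_m+\sum_{j=m}^{n-1}\frac{J_j}{d_j}\ge z_m\Big(1-\sum_{k\ge2}\mu_kS_k\Big)>0.\qquad\square$$

The next proof uses standard facts about regular variation (Bingham, Goldie and Teugels, 1987, Section 1.5). The main one is Karamata's theorem: if $h$ is regularly varying with index $\rho\le-1$ and is integrable at infinity, then $\int_g^\infty h$ is regularly varying with index $\rho+1$.

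**Proposition 2.** *Let $a_*$ be a smooth kill law with a regular tail and $I(a_*)<\infty$. There is a smooth kill law $a$, equal to $a_*$ for all large $x$, for which $K$ is unique, continuous and strictly increasing.*

*Proof.* Write $A_*,X_*,Q_*$ for the functions attached to $a_*$. By Lemma 4, $0<\gamma\le\frac12$, and $1-A_*$ and $Q_*$ are regularly varying with indices $-\gamma$ and $1-\gamma$. Take $G$ large and put $\epsilon=1-A_*(G)$. By (11), $A_*$ is concave on $[G,\infty)$, and as $G\to\infty$,
$$GA_*'(G)\sim\gamma\epsilon,\qquad Q_*(G)\sim\frac{\epsilon G}{1-\gamma},\qquad X_*(G)\sim\frac{\gamma\,\epsilon G}{1-\gamma}. \tag{16}$$
Below, $C$ and the constants implicit in $\asymp$ depend only on $a_*$.

*Step 1: the construction.* Let $L=A_*$ on $[G,\infty)$, and continue $L$ to $[0,G]$ along the tangent at $G$. Then $L$ is concave, increasing and $C^1$, and $\epsilon\le1-L\le2\epsilon$ on $[0,G]$. For $r\in[\gamma\epsilon G/4,\ \epsilon G]$ put $\delta=1-L(r)$ and
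$$P(g)=r+\delta g+\frac{r\delta^2}{1-\delta}\Big(\frac gr\Big)^M,\qquad M=\frac1{\delta^2}\Big\{1-\frac{rA_*'(G)}{1-\delta}-\delta(1-\delta)\Big\}.$$
For large $G$ we have $M>1$. The constants are chosen so that $P(g)$ and $g/L(g)$ have the same value and derivative at $g=r$. Define
$$A(g)=g/P(g)\quad(0\le g\le r),\qquad A(g)=L(g)\quad(g\ge r).$$
Since $P$ is convex, $P-gP'$ is decreasing on $[0,r]$. It is positive at $r$, so $A'>0$ everywhere. The function $g/A(g)$ is $C^1$. It is nondecreasing on $[0,r]$ because $P'>0$, on $[r,G]$ because $L(0)>0$, and beyond $G$ because $a_*$ is concave. Thus $A$ defines a smooth kill law $a$, and $1/a'(0)=P(0)=r$.

By (5) and (16), uniformly in the allowed values of $r$,
$$X(G)=\int_0^r\Big(1-\frac{tP'}P\Big)dt+\int_r^G\frac{tA_*'(G)}{L(t)}\,dt=r+\frac\gamma2\,\epsilon G+o(\epsilon G).$$
Here we used $0\le\int_0^rtP'/P\le r\log(P(r)/P(0))=O(\epsilon r)$. So $X(G)<X_*(G)$ at the smallest allowed $r$, and $X(G)>X_*(G)$ at the largest. By continuity we may fix $r$ with $X(G)=X_*(G)$. Then $X=X_*$ on $[G,\infty)$, and $a=a_*$ on $[X_*(G),\infty)$.

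*Step 2: bounds on $J_k$.* Consider (6) for the new law, with any $s\in[0,r]$. We have $g_2=s+P(s)$, so $g_2'\ge1+\delta$ and $z_2>0$. Also $r\le g_2\le3r\le G$ and $d_3\le4r$. By (13),
$$\frac{J_2}{g_2'}=a_2-A'(g_2)d_3-\frac1{g_2'}\ge1-\delta-4rA_*'(G)-\frac1{1+\delta}\ge-C\epsilon^2 .$$
For $k\ge3$, $A$ is concave on $[g_{k-1},g_k]$, so $d_kA'(g_k)\le a_k-a_{k-1}$. As $a_k\ge\frac12$, this gives $\beta_k\ge-2q_k(q_{k-1}-q_k)$. The inequalities for $J_k$ in Lemma 6 therefore hold with
$$\mu_2=C\epsilon^2d_2,\qquad\mu_k=2q_k(q_{k-1}-q_k)\,d_k\quad(k\ge3).$$

*Step 3: summation.* Write $\hat g=\max(g,G)$. For $g\ge r$,
$$1-A(g)\asymp1-A_*(\hat g),\qquad\Phi(g)\asymp Q_*(\hat g). \tag{17}$$
For $g\le G$, the second relation holds because both sides are of order $\epsilon G$. Beyond $G$ the two sides have the same increments. By (9), (10) and (17), for $k\ge2$,
$$d_kS_k\le1+4d_k\int_{g_k}^\infty\Phi^{-2}\le C\,H(\hat g_k),\qquad H(g):=\frac g{Q_*(g)}+Q_*(g)\int_g^\infty Q_*^{-2}.$$
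The last integral is finite because $I(a_*)<\infty$. By Karamata's theorem, $H$ is regularly varying with index $\gamma$. So $H\le(1-A_*)^{-3/2}$ for large $g$, and
$$d_kS_k\le Cq_k^{-3/2},\qquad k\ge2.$$

For $k\ge3$ we have $\hat g_k-\hat g_{k-1}\le d_k\le CQ_*(\hat g_k)\le\hat g_k/2$. By (17), it follows that $q_{k-1}\le Cq_k$. Since $\epsilon\le q_2\le2\epsilon$,
$$\sum_{k\ge2}\mu_kS_k\le C\sqrt\epsilon+C\sum_{k\ge3}\frac{q_{k-1}-q_k}{\sqrt{q_{k-1}}}\le C\sqrt\epsilon+C\int_0^{2\epsilon}\frac{dt}{\sqrt t}.$$
This is less than 1 for large $G$, whatever the value of $s$. Lemma 6 gives $g'_k>0$ for all $k\ge1$, and Lemma 2(i) finishes the proof. □

## 3. Examples and discussion.

### 3a. Pareto laws.

Sufficiently heavy Pareto laws need no modification.

**Proposition 3.** *Let $q(x)=(1+x)^{-\alpha}$. If $0<\alpha\le1/6$, then $K$ is unique, continuous and strictly increasing. There is an $\alpha_0<1$ such that Weber's property fails for every $\alpha>\alpha_0$.*

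*Proof.* Here $\sigma'\equiv\theta=1/\alpha$ and $a'=\alpha q^{1+\theta}$. Let $\theta\ge6$ and $0<s\le r$. For $k\ge2$, the inequality $g_k\ge r$ reads $a_k\ge q_k^{1+\theta}$. This forces $a_k\ge1/\theta$, since otherwise
$$q_k^{1+\theta}>(1-1/\theta)^{1+\theta}\ge(5/6)^7>1/6>a_k.$$

As long as $g_k'>0$, define
$$\omega_k=\frac{g_k}{d_k}\Big(1-\frac{g'_{k-1}}{g'_k}\Big),\qquad t_k=\omega_k-\frac{q_k}{1+\theta a_k},\qquad\rho_k=\frac{g_k}{d_{k+1}}.$$
By (12) and (13),
$$\frac{g'_{k+1}}{g'_k}=1+\frac{t_k}{\rho_k},\qquad\text{and, if }t_k>0,\qquad\omega_{k+1}=\frac{(1+\rho_k)t_k}{\rho_k+t_k}. \tag{18}$$

We show by induction that $g'_k>0$ and $\omega_k\ge\frac23$. This holds for $k=1$, where $\omega_1=1$. Assuming it for $k$, we claim that $t_k\ge2a_k/(1+2a_k)$. For $k=1$ this is clear from $t_1=(1+\theta)a_1/(1+\theta a_1)$. For $k\ge2$,
$$t_k-\frac{2a_k}{1+2a_k}\ge q_k\Big\{\frac2{3(1+2a_k)}-\frac1{1+\theta a_k}\Big\}\ge0,$$
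because $(2\theta-6)a_k\ge1$.

Lemma 3 gives $d_k\ge Q(g_k)\ge q_kg_k$, that is, $\rho_k\le a_k/q_k$. The claim therefore implies $t_k\ge2\rho_k/(1+3\rho_k)$. By (18), $g'_{k+1}>0$ and $\omega_{k+1}\ge\frac23$. This completes the induction, and Lemma 2(i) applies.

For $\alpha\ge1$, Weber's property fails by Proposition 1. At $\alpha=1$, that proposition supplies $n$ and $s\in(0,r)$ with $\partial U(n,s)/\partial s<0$. This inequality persists for $\alpha$ near 1. By Lemma 2(ii) and (iii), with $u_0=0$, every version of $K$ then has a downward jump. □

### 3b. Laws with one jump in the second derivative.

A jump of $A'$ at $r$ can cancel the Wronskian behind (15). The obstruction then disappears, even for light tails.

**Proposition 4.** *Let $\alpha>0$ and $\gamma=\alpha/(1+\alpha)$, and let $c>1$ solve $c^{1+\alpha}=1+c$. Then*
$$a(x)=\begin{cases}(1+x)^\gamma-1,&0\le x\le c,\\ (1-x^{-\alpha})^{1-\gamma},&x\ge c,\end{cases}$$
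*is a kill law with a regular tail and $q(x)\sim(1-\gamma)x^{-\alpha}$. It is $C^2$ except at $c$, and*
$$R^*(u)=(1+u)^\gamma-1,\qquad K(u)=\min\{u,(1+u)^{1-\gamma}\}.$$

*Proof.* Both pieces are increasing and concave. At $c$ both have value $1/c$ and slope $\gamma/c$. For large $x$, $\sigma(x)/x$ is an analytic function of $x^{-\alpha}$ with value $1/\alpha$ at zero, which gives (2).

Fix $x>0$ and minimize $\{(w+x)^\gamma-1\}/w^\gamma$ over $w\ge1$. The derivative in $w$ is $\gamma w^{-\gamma-1}\{1-x(w+x)^{\gamma-1}\}$. So the unique minimizer is $w=\max(1,x^{1+\alpha}-x)$, and substitution shows that the minimum is $a(x)$.

Taking $w=1+u-x$, we find that $V(u)=(1+u)^\gamma-1$ satisfies
$$V(u)\ge a(x)\{1+V(u-x)\},\qquad0<x\le u,$$
with equality exactly when $x=\min\{u,(1+u)^{1-\gamma}\}$. Thus $V$ solves (4). On bounded functions on $[0,u_1]$, the right side of (4) is a contraction with constant $a(u_1)<1$. Hence $V=R^*$. □

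For $\alpha\ge1$, Proposition 1 applies to every smooth kill law that agrees with this one outside a neighborhood of $c$. However slight the smoothing, it destroys Weber's property.

**Proposition 5.** *There is a kill law, $C^2$ except at one point, with $q(x)\sim Ce^{-x}$ for some $C>0$, whose rationing function is unique, continuous and strictly increasing.*

*Proof.* Let $P(t)=1+\log(1+t)$ and $F(t)=t+P(t)$. Define
$$A(g)=\frac g{P(g)}\quad(0\le g\le1),\qquad A(F(t))=\frac{P(t)}{P(F(t))}\quad(t\ge0).$$
The two definitions agree at $g=1=F(0)$. The function $t/P(t)$ has a positive derivative on $[0,\infty)$. Also,
$$\frac d{dt}\log A(F(t))=\frac1{1+t}\Big\{\frac1{P(t)}-\frac{2+t}{(1+F(t))P(F(t))}\Big\}>0,$$
because $1+F(t)\ge2+t$. So $A$ has positive one-sided derivatives. The function $g/A(g)$ is increasing, since it equals $P(g)$ for $g\le1$ and $(1+t/P(t))P(F(t))$ for $g=F(t)$.

As $t\to\infty$,
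$$1-A(F(t))=\frac{\log\{1+P(t)/(1+t)\}}{P(F(t))}\sim\frac1t.$$
Integrating (5) by parts and substituting $g=F(v)$ gives
$$X(F(t))=F(t)\log A(F(t))+\int_t^{F(t)}\log\frac{P(v)}{P(t)}\,dv+P(t)+\text{const}.$$
The first term tends to $-1$. The second lies between $0$ and $P(F(t))-P(t)$, so it tends to $0$. Hence $X(F(t))-\log t$ converges.

Thus $A$ defines a kill law with $r=1$ and $q(x)\sim Ce^{-x}$, which is $C^2$ except at $X(1)$. For this law, (6) gives $g_{k+1}=F(g_k)$ for all $k\ge1$, by induction. Every $g_k$ is therefore strictly increasing in $s$, and Lemma 2(i) applies. □

### 3c. What remains open.

The theorem determines which regular tails are compatible with smoothness and Weber's property. It does not decide every individual law with $I(a)<\infty$. In particular, we have not located the transition within the Pareto family, and the bound $1/6$ was chosen for the simplicity of its proof. Our arguments do not cover irregular tails, laws with $a'(0)=\infty$, or a finite time horizon.
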